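# The Exact Growth Exponent of Spurious Valleys in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the number of spurious valleys in the empirical risk of a deep ReLU network is determined up to logarithmic factors. A fixed fully-connected network with input dimension $d_0\ge3$ and hidden widths $d_1,\dots,d_{L-1}\ge6$, the last of them even, is fitted by least squares to $N$ noisy samples of a generic target. A valley is counted if the predictor at its bottom is bounded and leaving it raises the total squared error by at least a prescribed constant. With probability tending to one, there are $N^{\kappa+o(1)}$ such valleys, where

$$\kappa=d_0d_1+\dots+d_{L-3}d_{L-2}+\tfrac12\,d_{L-2}d_{L-1}.$$

Thus every hidden weight contributes a factor $N$, except in the last hidden layer, where it contributes $\sqrt N$. The lower bound shows that a bounded number of samples, lying on steep pieces of the predictor, can lock all the earlier layers in place. The upper bound holds for all widths, puts no restriction on the size of the weights, and rests on a determinant inequality for neurons that cancel each other.

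## 1 Introduction

Deep networks are trained by local search on a non-convex empirical risk, so it matters how many traps this risk contains. Liu [1] proposed a general source of spurious local minima. The samples are split into groups, each group is fitted by its best affine function, and the fits are joined by auxiliary pieces that contain no samples. Since there are many ways to split the samples, Liu concluded that spurious local minima are common and that they multiply as the network grows.

This leaves three questions. How many minima are there? What does depth contribute to their number? Are they real traps? The last question arises because an empty auxiliary piece can be moved without changing the risk. Such a minimum lies on a plateau, and the construction does not exclude a level path to a point from which the risk descends.

In this paper, these questions are answered for a fixed architecture and a growing number $N$ of noisy samples. The objects counted are valleys, from which no path leads to a lower risk without first climbing a barrier. For any fixed barrier in the total loss, the number of valleys with bounded predictors lies between $cN^\kappa$ and $N^\kappa(\log N)^C$. If the input and all $H$ hidden layers have width $n$, then $\kappa=(H-\frac12)n^2$. For deep and wide networks this is asymptotic to the total number of parameters.

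The minima constructed here have no dead neurons and no flat directions other than rescaling. Their risks are pairwise different. All their weights below the last hidden layer stay close to values chosen without reference to the data.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 explains the exponent through an example. Section 5 states the theorems and sketches their proofs, which are given in full in Section 6. Section 7 concludes.

## 2 Related Work

Spurious local minima at which a ReLU network imitates an affine model were constructed in [2, 3, 4]. Liu [1] replaced the affine model by a piecewise affine one, and Jentzen and Riekert [5] obtained a hierarchy of local minima with distinct risks in shallow networks. Spurious minima of teacher-student population risks were established in [6, 7].

Valleys are a stronger obstruction. Under suitable conditions they disappear when a layer is at least as wide as the sample [8, 9]. For narrower shallow networks they occur on specially designed data [8, 10].

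Auer, Herbster and Warmuth [11] designed data on which one sigmoidal neuron with $d$ inputs has $\lfloor N/d\rfloor^d$ local minima. Critical points of deep networks have been counted in spin-glass surrogates [12, 13]. For smooth models and bounded parameters, empirical critical points eventually correspond to nondegenerate population ones [14], and the regime where dimension and sample size grow together is studied in [15]. Wang, Díaz and Jiang [16] showed that nonsmooth empirical risks can have sharp spurious minima even when the population landscape is benign.

Several ideas below come from elsewhere.

- Counting deep oscillations by local polynomial approximation is Yomdin's method, developed for persistence barcodes by Buhovsky et al. [17].
- Counting lattice cubes through coordinate projections follows Davenport [18].
- Two ReLU neurons can approximate a jump [19], and the scale $1/N$ for locating a jump is familiar from threshold models [20].
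- Lemma 4 adapts the recovery of weights from intersections of bent hyperplanes [21, 22], in particular from intersections with a decision boundary [23]. Its genericity argument is of the kind used in [24].

The closest works are [1] and [11]. The present results differ from them in three ways.

1. The number of traps in a deep network is bounded from both sides, with matching exponents.
2. The auxiliary pieces, which are empty in [1], carry samples. This produces strict minima and barriers.
3. The data are drawn at random from a general noisy regression model, whereas in [11] they are designed.

## 3 Notations and Preliminaries

### 3.1 Notations

Let $[n]=\{1,\dots,n\}$, $\sigma(t)=\max(t,0)$ and $\Omega=[0,1]^d$. The letters $c,C$ denote positive constants. They may depend on the architecture, the data distribution and the numbers $B,M$ below, but not on $N$.

### 3.2 Deep ReLU Networks

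The network has $L\ge2$ layers, input dimension $d_0=d$, hidden widths $d_1,\dots,d_{L-1}$ and one output. Let $h^l(x)$ be the output of layer $l$ with an entry $1$ appended, and let $h^0(x)=(x,1)$. A neuron $\nu$ of layer $l$ has an incoming vector $w_\nu$, which includes its bias, and a preactivation $z_\nu=w_\nu\cdot h^{l-1}$.

Layers $1,\dots,L-2$ form the *trunk*. Its parameters are denoted by $\theta$ and its output by $h_\theta=h^{L-2}$. Put

$$n=d_{L-1},\qquad k=d_{L-2},\qquad D=\sum_{l=1}^{L-2}d_{l-1}d_l,\qquad \kappa=D+\frac{nk}{2}.$$

With $W$ denoting all the parameters, the predictor and the empirical risk are

$$f_W(x)=b+\sum_{j=1}^n a_j\,\sigma\big(w_j\cdot h_\theta(x)\big),\qquad R(W)=\frac1N\sum_{i=1}^N\big(f_W(x_i)-y_i\big)^2 .$$

A *pattern* $s$ declares each neuron on or off. Replacing $\sigma$ accordingly by the identity or by zero gives functions $z^s_\nu$ and $h^s_\theta$. They are affine in $x$ and polynomial in the parameters.

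A *rescaling* multiplies the incoming vector of each hidden neuron by a positive number and divides its outgoing weights by the same number. Rescalings form a connected group and preserve $f_W$. Every $W$ can be rescaled so that each trunk vector $w_\nu$ has norm $0$ or $1$ and each $a_j$ lies in $\{0,\pm1\}$. Such a $W$ is called *normalized*. The normalized trunks form a manifold $\Theta$ whose components have dimension at most $D$.

### 3.3 Definitions: Valleys and Spurious Valleys

A *valley of depth* $\varepsilon$ is a path component of a set $\{R<t+\varepsilon\}$ on which $R$ attains the minimum value $t$. Its minimizers are its *bottoms*. The valley is *spurious* if $t>\inf R$.

Every path from a bottom to a point of lower risk must first climb by at least $\varepsilon$. Distinct valleys of the same depth are disjoint. Indeed, if two of them meet and have minima $t\le t'$, the first lies in the second, which forces $t=t'$.

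Let $V_N(B,M)$ be the number of valleys of depth $B/N$ that have a bottom $W$ with $|f_W|\le M$ on $\Omega$. Thus $B$ is a barrier in the total loss $NR$. Paths range over the whole parameter space, and the bound $M$ applies only at the bottom.

### 3.4 Standard Facts

A semialgebraic set has *bounded complexity* if it is described by boundedly many polynomials of bounded degree in boundedly many variables, with arbitrary real coefficients. A map has bounded complexity if its graph does. Facts (F1)–(F3) are found in [25, 26].

**(F1)** Projections and Boolean operations preserve bounded complexity. A set of bounded complexity has boundedly many connected components. A map of bounded complexity has a right inverse of bounded complexity on its image. A semialgebraic map on a subset of $\mathbb R^q$ is $C^1$ near almost every point of its domain.

**(F2)** For fixed $q$, any $r$ polynomials of bounded degree in $q$ variables realize $O(r^q)$ sign vectors in $\{-,0,+\}^r$.

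**(F3)** For $r\ge2$, they have constant signs on the cells of a cylindrical decomposition with $r^{O(1)}$ cells. Each cell is a graph or a band over a cell in one variable fewer. By induction, any two points of a cell are therefore joined in it by a path whose first coordinate is monotone.

The last fact follows from the relative Vapnik–Chervonenkis inequality [27, Theorem 5.1].

**(F4)** Draw $N$ independent points from a distribution $\mu$, and fix a class of sets of finite VC dimension. With probability tending to one, every set $T$ in the class contains at most $C(N\mu(T)+\log N)$ of the points.

## 4 A Motivating Example

The construction uses the identity

$$\sigma(a+J/2)-\sigma(a-J/2)=\begin{cases}0,& a\le-|J|/2,\\ J/2+\operatorname{sgn}(J)\,a,&|a|\le|J|/2,\\ J,&a\ge|J|/2.\end{cases}\tag{1}$$

The rest of this section is informal. Take one input, let $a=(x-x_0)/\delta$ with $\delta$ small, and let $J$ be affine in $x$. The two neurons then join two affine fits by a steep ramp. This ramp is an auxiliary piece in the sense of [1]. If it is empty, it slides at no cost.

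Suppose instead that a few samples lie on the ramp and are well fitted by it. Call them *anchors*. Sliding the ramp by a fraction of its width now raises the total loss by a constant. When $\delta$ is of order $1/N$, label noise supplies anchors at a constant fraction of the roughly $N$ possible locations.

In a deep network, take $a=u\cdot h_\theta(x)/\delta$. The ramp follows the surface $\{u\cdot h_\theta=0\}$, which depends on the whole trunk. Moving $\theta$ by $\delta$ changes the loss of the anchors by a constant, and that of all other samples together by $O(N\delta)$. If $N\delta$ is small, the anchors outweigh the rest of the data. Each parameter of the surface can thus be locked at about $N$ different values. Each surface uses two neurons, and $n/2$ surfaces have $D+nk/2$ parameters.

Unpaired neurons should not do better. A kink of bounded slope that moves by $\rho$ passes about $N\rho$ samples and affects each by $O(\rho)$. Its position therefore matters only at resolution $N^{-1/2}$. A steeper kink matters at a finer resolution, but in a bounded predictor it must be cancelled by a nearby one.

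## 5 Main Results

### 5.1 Assumptions

**Assumption 1 (data).** *The samples are independent copies of $(x,y)$. The law $\mu$ of $x$ has a density on $\Omega$ lying between two positive constants, and $y=g(x)+\epsilon$ with $g$ bounded and measurable. The noise $\epsilon$ is independent of $x$, has mean zero and a positive continuous density on $\mathbb R$, and satisfies $\mathbb E e^{c|\epsilon|}<\infty$ for some $c>0$.*

Gaussian noise of any positive variance qualifies. The second assumption is needed only for the lower bound.

**Assumption 2 (architecture).** *The width $n$ is even. If $L\ge3$, then $d\ge3$ and $d_1,\dots,d_{L-2}\ge6$.*

### 5.2 Theorems

**Theorem 1.** *Under Assumption 1, for every architecture and all $B,M>0$, with probability tending to one,*

$$V_N(B,M)\le N^\kappa(\log N)^C .$$

**Theorem 2.** *Under Assumptions 1 and 2, there are finitely many nonzero functions $\psi_r\in L^2(\mu)$, depending only on $\mu$ and the architecture, with the following property. Suppose that $\int g\psi_r\,d\mu\ne0$ for all $r$. Then there is $M_0$ such that, for every $B>0$ and with probability tending to one, $R$ has at least $cN^\kappa$ spurious valleys of depth $B/N$ whose bottoms satisfy $|f_W|\le M_0$ on $\Omega$.*

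*These valleys have pairwise different minimum risks. Each has a unique bottom up to rescaling. Near that bottom $R$ is smooth, and its Hessian is positive definite transversally to the rescalings.*

The condition on $g$ excludes only finitely many closed hyperplanes. For every other target, every $B>0$ and every $M\ge M_0$, the two theorems give

$$\frac{\log V_N(B,M)}{\log N}\longrightarrow\sum_{l=1}^{L-2}d_{l-1}d_l+\frac12\,d_{L-2}d_{L-1}\qquad\text{in probability.}$$

Remark 1 shows that the number of risk values at *all* local minima, with no condition on barriers or predictors, is $O(N^{D+nk})$. For that count, only the coefficient of the last hidden layer is left undetermined.

### 5.3 Proof Sketch

Steps 1–3 prove Theorem 1, and steps 4–6 prove Theorem 2.

**1. Describe the network by vertices and crossings.** Record the vertices of the linear regions of the trunk, and the points where the last hidden neurons change sign on segments between them.

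**2. Count boxes.** Discretize these coordinates at resolutions that depend on the slopes. Cancellation between steep neurons leaves about $N^\kappa$ boxes.

**3. Count valleys in a box.** Up to a small error and $O(\log N)$ samples, the loss on a box is one polynomial.

**4. Construct surfaces that determine the trunk.** Every infinitesimal change of the normalized weights must move one of them.

**5. Show that anchors create a valley.** In suitable local coordinates the loss is close in $C^2$ to a fixed strictly convex function.

**6. Show that anchors are frequent.** By a second moment argument they occur for a set of parameters of measure at least $c$. Each valley accounts for measure $O(N^{-\kappa})$.

## 6 Proofs

### 6.1 The upper bound

Let $\mathcal X$ be the set of normalized $W$ with $|f_W|\le M$ on $\Omega$. Every valley counted by $V_N(B,M)$ has a bottom in $\mathcal X$. Neurons with $a_j=0$ do not affect $f_W$ and are ignored. Let $K$ be a power of two between $N\log^3N$ and $2N\log^3N$.

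#### 6.1.1 Describe the network by vertices and crossings

For a trunk pattern $s$, consider the polytope of $x\in\Omega$ where $z^s_\nu\ge0$ for the neurons that are on and $z^s_\nu\le0$ for the others. On it, $h_\theta=h^s_\theta$. The full-dimensional polytopes cover $\Omega$, and each is a union of $d$-simplices spanned by its vertices.

Label such a simplex by $s$ and by a choice of $d$ defining equations for each vertex. There are boundedly many possible labels. On the set of trunks with a given list of valid labels, the vertices are fixed rational functions of $\theta$ with nonvanishing denominators.

A *crossing* $e$ consists of a neuron $j\in[n]$ and an edge $[v,v']$ of a listed simplex such that $z_j(v)z_j(v')<0$. Each edge has a fixed orientation. The position and slope of the crossing are

$$t_e=\frac{z_j(v)}{z_j(v)-z_j(v')}\in(0,1),\qquad A_e=|z_j(v)-z_j(v')| .$$

Among $0$, $1$ and the positions of the other crossings on that edge, choose one nearest to $t_e$. Call it the *partner* $t_{e'}$, and put $r=|t_e-t_{e'}|$. Along the edge, the second difference of $f_W$ at $t_e$ with step $r$ equals $\pm A_er$. Hence $A_er\le4M$.

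Let $\alpha_e$ be the least element of $\{1,2,4,\dots,K\}$ that is at least $\min(A_e,K)$. Then

$$\alpha_e\,|t_e-t_{e'}|\le1+8M.\tag{2}$$

Divide $\mathcal X$ into *classes* by fixing the valid labels, the $a_j$, the signs of all $z_j(v)$, the partners and the $\alpha_e$. There are at most $(\log N)^C$ classes, each of bounded complexity.

On a class, let $(\mathbf v,\mathbf t)\in[0,1]^{m_0}$ collect all vertex coordinates and crossing positions. Put $\rho_e=(K\alpha_e)^{-1/2}$ and

$$\Phi=\big(K\mathbf v,\ (t_e/\rho_e)_e\big),\qquad \Psi=\big(\mathbf v,\ \mathbf t,\ (\alpha_e(t_e-t_{e'}))_e\big).$$

A *box* is the set of $W$ in a class for which $\Phi$ lies in a given unit lattice cube. By (2), $\Psi$ is bounded by a constant. Both maps are affine in $(\mathbf v,\mathbf t)$, and their linear parts are denoted by $\Phi'$ and $\Psi'$.

#### 6.1.2 Count the boxes

**Lemma 1.** *Fix a point of a class. Let $F$ be the image of the differential of $(\mathbf v,\mathbf t)$ at that point, as a function of $\theta\in\Theta$ and $w_1,\dots,w_n$. For every $q$-dimensional parallelepiped $\Pi\subset F$,*

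$$\operatorname{vol}_q(\Phi'\Pi)\le CK^\kappa\operatorname{vol}_q(\Psi'\Pi).$$

*Proof.* Let $E\subset F$ be the image of the directions that fix $\theta$. It has codimension at most $D$, and its vertex coordinates vanish.

For fixed $\theta$, the crossing positions of neuron $j$ depend only on the direction of $w_j\in\mathbb R^{k+1}$. So $E=\bigoplus_jE_j$, where $E_j$ is supported on the crossings of $j$ and has dimension at most $k$. Let $\Lambda:E\to E$ multiply $E_j$ by the integer $j$.

Define the quadratic forms

$$P(\xi)=|\Psi'\xi|^2,\quad G(\xi)=P(\xi)+|\Phi'\xi|^2\quad\text{on }F,\qquad \tilde P(\xi)=P(\Lambda\xi)\quad\text{on }E .$$

Since $|\Phi'\xi|\le K|\xi|$ and $|\xi|^2\le P(\xi)$, one has $P\le G\le2K^2P$. The key estimate is

$$G\le CK\sqrt{P\tilde P}\qquad\text{on }E.\tag{3}$$

To prove it, note first that $|\xi|\le\min(\sqrt P,\sqrt{\tilde P})$. If the partner of $e$ is an endpoint, then $\alpha_e|\xi_e|\le\sqrt P$. Otherwise $e$ and $e'$ belong to different neurons $j$ and $j'$, and

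$$(j-j')\,\xi_e=(j\xi_e-j'\xi_{e'})-j'(\xi_e-\xi_{e'}).$$

In both cases $\alpha_e|\xi_e|\le C\max(\sqrt P,\sqrt{\tilde P})$. Multiplying the two bounds gives

$$|\Phi'\xi|^2=K\sum_e\alpha_e\xi_e^2\le CK\sqrt{P\tilde P}.$$

Also $\sqrt P\le CK|\xi|\le CK\sqrt{\tilde P}$, so $P\le CK\sqrt{P\tilde P}$. This proves (3).

Choose a basis of $E$ that is orthonormal for $P$ and orthogonal for $\tilde P$. The product of the values of $\tilde P$ on it is $(\det\Lambda)^2\le C$. Extend it to a $P$-orthonormal basis of $F$. By Hadamard's inequality and (3), the determinant of $G$ in this basis is at most

$$CK^{nk}(2K^2)^D\le CK^{2\kappa}.$$

All eigenvalues of $G$ relative to $P$ are at least $1$. Hence passing from $P$ to $G$ multiplies volumes of any dimension by at most $CK^\kappa$. ∎

**Lemma 2.** *A class contains at most $CK^\kappa$ nonempty boxes.*

*Proof.* Let $Y$ be the image of the class under $\Phi$. Every lattice cube meeting $Y$ lies in $Y+[-1,1]^{m_0}$.

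A line meets a set of bounded complexity in boundedly many intervals. Thickening such a set by $[-1,1]$ in one coordinate therefore adds at most $C$ times the volume of its projection along that coordinate. By induction,

$$\operatorname{vol}\big(Y+[-1,1]^{m_0}\big)\le C\sum_{I\subset[m_0]}\operatorname{vol}_{|I|}(\pi_IY),$$

where $\pi_I$ is the coordinate projection and the term for $I=\varnothing$ is $1$.

Fix $I$ with $|I|=q\ge1$. By (F1), the map $\pi_I\Phi$ has a right inverse $\iota$ of bounded complexity, from $\pi_IY$ to the class. The composition $\pi_I\Phi\iota$ has Jacobian $1$. Lemma 1 and the Cauchy–Binet formula give, almost everywhere on $\pi_IY$,

$$1\le CK^\kappa\sum_{|I'|=q}\big|\det \nabla(\pi_{I'}\Psi\iota)\big| .$$

Each map $\pi_{I'}\Psi\iota$ has bounded range, and its fibers have boundedly many isolated points. By the area formula, the integral of its absolute Jacobian is at most $C$. Thus $\operatorname{vol}_q(\pi_IY)\le CK^\kappa$. ∎

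#### 6.1.3 Approximate the risk on a box

By Assumption 1 and (F4), the following two statements hold with probability tending to one, and they are assumed from now on.

- All labels satisfy $|y_i|\le C\log N$.
- Every intersection $T$ of $\Omega$ with at most $d+3$ half-spaces contains at most $C(N\operatorname{vol}T+\log N)$ inputs.

**Lemma 3.** *For large $N$, every box has a set $\mathcal J$ of at most $C\log N$ exceptional samples and a polynomial $Q$ of bounded degree such that, throughout the box,*

$$\Big|\sum_{i\notin\mathcal J}\big(f_W(x_i)-y_i\big)^2-Q(W)\Big|\le B/4 .$$

*Proof.* Fix $W^\circ$ in the box, and assign each input to one listed simplex $\Delta^\circ$ of $W^\circ$ that contains it. For $W$ in the box, let $\Delta$ be the simplex with the same label. Write $\beta^\circ(x)$ and $\beta(x)$ for barycentric coordinates in $\Delta^\circ$ and $\Delta$.

The following elementary bound is used repeatedly. If the range of an affine function on a simplex has length at least $1$, then the set where its absolute value is at most $r$ has relative volume at most $2dr$.

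*Freezing the trunk pattern.* Let $\ell$ be the smallest altitude of $\Delta^\circ$, and put $\lambda=2(d+1)\sqrt d/(K\ell)$. Since $\operatorname{vol}\Delta^\circ\le C\ell$,

$$\lambda\operatorname{vol}\Delta^\circ\le C/K.\tag{4}$$

Declare exceptional the samples with $\min_v\beta^\circ_v\le\lambda$. By (4) there are $O(\log N)$ of them. If any sample of $\Delta^\circ$ remains, then $\lambda<1$.

The vertices move by at most $\sqrt d/K$ within the box, and each $\beta_v^\circ$ is $(1/\ell)$-Lipschitz. Summing over the vertices $v$ of $\Delta$ gives

$$\beta^\circ(x)=\sum_v\beta_v(x)\,\beta^\circ(v)=(I+H)\beta(x),$$

where $H$ has $\ell^1$ operator norm at most $\lambda/2$. Each remaining sample therefore satisfies $|\beta-\beta^\circ|_1\le\lambda$. In particular it lies in $\Delta$, so its features are given by one polynomial $h^s_\theta(x_i)$ throughout the box.

*Locating sign changes in the last hidden layer.* A neuron with no crossing on $\Delta$ is nonnegative there throughout the box, or nonpositive throughout. Consider a neuron $j$ that has a crossing on $\Delta$. Put

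$$Z=\max_v|z_j(v)|,\qquad \zeta=(z_j(v)/Z)_v,$$

and define $\zeta^\circ$ likewise for $W^\circ$. Let $\alpha$ be the largest $\alpha_e$ among the crossings of $j$ on $\Delta$, and put $\rho=(K\alpha)^{-1/2}$.

The largest slope among these crossings lies in $[Z,2Z]$. Each of them satisfies

$$(A_e/Z)\,\rho_e\le4\rho .\tag{5}$$

This is clear if $\alpha_e=\alpha$. If $\alpha_e<\alpha$, it follows from $A_e\le\alpha_e$ and $Z\ge\alpha/4$.

Now maximize $\zeta\cdot p$ over probability vectors $p$ with $\zeta^\circ\cdot p\le0$. An extreme point of this set is of one of two kinds. It may be a vertex with $\zeta_v^\circ\le0$, where $\zeta_v\le0$ as well. Or it may be the position of a crossing of $W^\circ$, where $|\zeta\cdot p|\le4\rho$ by (5). So the maximum is at most $4\rho$. Changing signs and exchanging $W$ with $W^\circ$ gives

$$(\zeta\cdot p)(\zeta^\circ\cdot p)\le0\quad\Longrightarrow\quad|\zeta\cdot p|,\ |\zeta^\circ\cdot p|\le4\rho .$$

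Suppose a remaining sample has $(\zeta\cdot\beta)(\zeta^\circ\cdot\beta^\circ)\le0$. By continuity, the hypothesis above holds at some $p$ on the segment from $\beta$ to $\beta^\circ$. Hence

$$|\zeta\cdot\beta|,\ |\zeta^\circ\cdot\beta^\circ|\le4\rho+\lambda.\tag{6}$$

The state of neuron $j$ can thus change only for samples in the fixed slab $\{|\zeta^\circ\cdot\beta^\circ|\le4\rho+\lambda\}$ of $\Delta^\circ$.

*Freezing the last hidden layer.* If $\rho\le\max(\lambda,1/N)$, the slab has volume at most $C/N$ by (4). Declare its $O(\log N)$ samples exceptional.

Otherwise $\rho>1/K$, so $\alpha<K$ and $Z\le\alpha$. The slab contains at most $CN\rho\log N$ samples. Freeze the state of neuron $j$ at each of them to its state under $W^\circ$. By (6), this changes each output by at most $5\alpha\rho$. The sum of the absolute changes is at most

$$C\alpha\rho^2N\log N=\frac{CN\log N}{K}\le\frac{C}{\log^2N}.$$

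Do this for each of the boundedly many simplices and neurons. The frozen outputs at the non-exceptional samples are polynomials in $W$ of bounded degree. Let $Q$ be their total squared error. Since $|f_W(x_i)-y_i|\le C\log N$, it differs from the true total by $O(1/\log N)$. ∎

#### 6.1.4 Count the valleys in a box

Split a box according to the activation patterns of its exceptional samples. By (F2) there are at most $(\log N)^C$ pieces. Each is described by $O(\log N)$ polynomials of bounded degree, and on each, $NR$ is within $B/4$ of a polynomial $Q_1$ of bounded degree.

By (F3), the graph $\{(Q_1(W),W)\}$ over a piece is a union of at most $(\log N)^C$ cylindrical cells. Suppose two bottoms $W,W'$ correspond to the same cell, with $Q_1(W)\le Q_1(W')$. They are joined by a path on which $Q_1\le Q_1(W')$, and hence $NR\le NR(W')+B/2$. So they belong to the same valley.

Each box therefore contains bottoms of at most $(\log N)^C$ valleys. Summing over boxes with Lemma 2, and then over classes, proves Theorem 1. ∎

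**Remark 1.** On any data set, $R$ takes at most $CN^{D+nk}$ values at its local minima. To see this, rescale every hidden incoming vector to be zero or to have an entry $\pm1$. Then (F2) gives $O(N^{D+nk})$ sign vectors for the preactivations at the samples.

The parameters with a given sign vector form a relatively open subset of the zero set of one polynomial, namely the sum of squares of the vanishing $z_\nu^s(x_i)$. On this subset $R$ equals another polynomial, and both have bounded degree. The local minimum values of the second polynomial on the zero set of the first form a countable set, since each is a minimum over a member of a countable base. This set also has bounded complexity, so it has boundedly many elements.

**Remark 2.** The proof of Theorem 1 uses only that the trunk is affine on finitely many polytopes, with all coefficients polynomial in $\theta$. It therefore applies to CNNs with max or average pooling whose last hidden layer is a fully-connected ReLU layer. In that case $D$ is replaced by the number of trunk parameters.

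### 6.2 The lower bound

Put $m=n/2$. A *configuration* $\omega=(\theta,u_1,\dots,u_m)$ consists of a trunk with unit incoming vectors and of unit vectors $u_p\in\mathbb R^{k+1}$. The configurations form a product of spheres of dimension $\kappa$.

The functions $z_p=u_p\cdot h_\theta$ are called *gates*, and are treated as preactivations of layer $L-1$. A *regular zero* of a gate is a zero in the interior of $\Omega$ at which no other gate or trunk preactivation vanishes and the gate has nonzero gradient in $x$.

#### 6.2.1 Construct surfaces that determine the trunk

**Lemma 4.** *Under Assumption 2 there is a configuration $\omega_0$ such that:*

1. *all its entries are nonzero, and no function $z^s_\nu$, for a trunk neuron or a gate, vanishes identically;*
2. *there are finitely many distinct points $\bar x_r$, each a regular zero of a gate $p(r)$, for which the gradients $\gamma_r=\nabla_\omega z_{p(r)}(\bar x_r)$ span the tangent space at $\omega_0$.*

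*Proof.* It suffices to treat one gate $z=u\cdot h_\theta$. Indeed, $m$ gates are then obtained by adding distinct small constants to $z$ and normalizing. Their zero sets are disjoint. Each has regular zeros near those chosen for $z$, and by continuity the gradients there span the directions of $\theta$ and of its own vector $u_p$.

If $L=2$, take a generic hyperplane through the interior of $\Omega$ and $d$ affinely independent interior points on it. Assume now that $L\ge3$.

*The base network.* Choose affine functions of the first three input coordinates: $d_l-3$ functions for each trunk layer $l$, and one more function $z^*$. Choose them so that no four have a common zero, while any three have independent gradients and a common zero in $(0,1)^3$. A generic arrangement, shrunk toward the center of the cube, has these properties.

Assign to layer $l$ its $d_l-3$ functions together with the negatives of three of them. Since $t=\sigma(t)-\sigma(-t)$, the three input coordinates are affine functions of the outputs of each layer. Hence there are weights for which every trunk neuron has its assigned preactivation $z_\nu^*$ and the gate equals $z^*$.

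*A generic perturbation.* Perturb these weights slightly, so that all entries are nonzero and the following conditions hold for every trunk pattern $s$.

- **(a)** If some of the functions $z^s_\nu$, the gate included, have a common zero, then their gradients in $x$ are independent.
- **(b)** If every trunk layer after that of $\nu$ has a neuron that is on, then the coefficient of the output of $\nu$ in $z^s$ is nonzero.

The coefficient in (b) is a nonzero polynomial in the weights. In (a), the gradients do not depend on the biases, while the constant terms are an invertible triangular function of the biases. If the gradients are dependent, a common zero confines the biases to a proper subspace. Both conditions therefore hold almost everywhere.

A small perturbation has two further properties.

- **(c)** At every zero of $z$ in $\Omega$, each trunk layer has a strictly active neuron.
- **(d)** Fix in advance finitely many interior points, each a common zero of $z^*$ and at most two other base functions with distinct planes. Near each point, the corresponding perturbed functions have a common zero.

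Property (c) holds for the base network, because $z^*$ and the three paired functions of a layer have no common zero. It persists by compactness. Property (d) follows from Brouwer's theorem on a transversal slice.

Finally, (a) implies:

- **(e)** An interior common zero of $z$ and some trunk preactivations is a limit of points where exactly those functions vanish.

Indeed, use the pattern in which all vanishing neurons are off. By independence of the gradients, one can move so that the chosen functions stay zero and the other vanishing ones become negative.

*The claim.* Consider an infinitesimal variation of the weights, written with a dot, such that $\dot z=0$ at all regular zeros. Suppose that it fixes the layers before layer $l$. The claim is that $\dot w_\nu$ is a multiple of $w_\nu$ for every $\nu$ in layer $l$.

The claim is invariant under rescaling. After normalization, it shows by induction on $l$ that a tangent vector orthogonal to all the gradients $\nabla_\omega z(x)$ at regular zeros must vanish. This gives the lemma.

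To prove the claim, write $\dot z_\nu=\dot w_\nu\cdot h^{l-1}$. Let $S_\nu$ be the set of interior points where $z=z_\nu=0$. For the gate, this means just $z=0$.

*First, $\dot z_\nu$ vanishes on $S_\nu$.* For the gate, this follows from (e) and continuity. For a trunk neuron, it suffices by (e) to consider a point $x$ where only $z$ and $z_\nu$ vanish. Near $x$,

$$z=A+a\,\sigma(z_\nu).$$

Here $A$ and $z_\nu$ are affine with independent gradients by (a), and $a\ne0$ by (b) and (c). Regular zeros thus approach $x$ from both sides of $\{z_\nu=0\}$. One side gives $\dot A(x)=0$, and the other gives $\dot A(x)+a\dot z_\nu(x)=0$. Hence $\dot z_\nu(x)=0$.

*Second, $\dot z_\nu=tz_\nu$ on a fixed ball $\mathcal B$, for some number $t$.* For a trunk neuron, choose $\nu'$ in the same layer with a different base plane. Let $\mathcal B$ be a small ball about an interior common zero of $z^*,z_\nu^*,z^*_{\nu'}$. No base preactivation of an earlier layer vanishes on its closure, so $h^{l-1}$ is affine on $\mathcal B$ after the perturbation too.

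By (d) and (e), $\mathcal B$ contains a point where exactly $z,z_\nu,z_{\nu'}$ vanish. Near it,

$$z=A+a\,\sigma(z_\nu)+a'\sigma(z_{\nu'}),\qquad a'\neq0,$$

and $A,z_\nu,z_{\nu'}$ have independent gradients. Locally, $S_\nu=\{z_\nu=0,\ A=-a'\sigma(z_{\nu'})\}$. This set is bent, so its affine hull is the whole hyperplane $\{z_\nu=0\}$. The function $\dot z_\nu$ is affine on $\mathcal B$ and vanishes on $S_\nu$, so it is a multiple of $z_\nu$ there.

For the gate, take $\mathcal B$ about a regular zero of $z^*$. Then $S_\nu\cap\mathcal B$ is itself an open piece of a hyperplane, and the same conclusion follows.

*Third, the vectors $h^{l-1}(x)$ with $x\in\mathcal B\cup S_\nu$ span $\mathbb R^{d_{l-1}+1}$.* This is clear for $l=1$. For $l\ge2$, consider first the base network, and a linear combination of the entries of $h^{l-1}$ that vanishes on both sets.

Each plane of layer $l-1$ cuts $S_\nu$ transversally at a point lying on no other plane of that layer. The combination can have no kink there. So every unpaired neuron has coefficient zero, and every pair contributes a multiple of its affine function. What remains is a combination of $1$ and three functions with independent gradients. It vanishes on $\mathcal B$, so all coefficients are zero.

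Thus finitely many points of $\mathcal B\cup S_\nu$ give a spanning set for the base network. By (d), this persists under a small perturbation.

The vector $\dot w_\nu-tw_\nu$ is orthogonal to this spanning set, which proves the claim. ∎

#### 6.2.2 Fit the data away from the surfaces

Identify a neighborhood of $\omega_0$ with an open subset of $\mathbb R^\kappa$ by a smooth chart, and express the $\gamma_r$ in it. Define

$$\phi_\omega=\big(1,\ \mathbf 1_{z_1>0}\,h_\theta,\ \dots,\ \mathbf 1_{z_m>0}\,h_\theta\big),\qquad\Sigma=\mathbb E\,\phi_{\omega_0}\phi_{\omega_0}^{\top}.$$

The matrix $\Sigma$ is positive definite. To see this, let $q=(b,q_1,\dots,q_m)$ satisfy $q\cdot\phi_{\omega_0}=0$ almost everywhere. There is no jump at $\bar x_r$, so $q_{p(r)}\cdot h_\theta(\bar x_r)=0$. By Lemma 4, the vectors $h_\theta(\bar x_r)$ with $p(r)=p$ span $u_p^\perp$. Hence $q_p=t_pu_p$ for some $t_p$, and $q\cdot\phi_{\omega_0}=b+\sum_pt_p\sigma(z_p)$. This function has a kink at the regular zeros of $z_p$ unless $t_p=0$. Thus $q=0$.

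Let $q^0=\Sigma^{-1}\mathbb E[y\phi_{\omega_0}]$ be the population least squares fit. Its value and its jump at $\bar x_r$ are

$$F_r=q^0\cdot\phi_{\omega_0}(\bar x_r),\qquad J_r=q^0_{p(r)}\cdot h_\theta(\bar x_r).$$

Write $J_r=\ell_r^\top q^0$, where $\ell_r\ne0$ is the vector with $h_\theta(\bar x_r)$ in block $p(r)$ and zeros elsewhere. Then

$$J_r=\int g\,\psi_r\,d\mu,\qquad \psi_r=\ell_r^\top\Sigma^{-1}\phi_{\omega_0}\neq0 .$$

These are the functions in Theorem 2. Its hypothesis says that every $J_r$ is nonzero.

#### 6.2.3 Show that anchors create a valley

Put $\tau_0=\min_r|J_r|/8$. For $\xi\in\mathbb R^\kappa$ and $\lambda\in\mathbb R^m$, define

$$\Gamma(\xi,\lambda)=\sum_r\sum_{\tau=\pm\tau_0}\Big(e^{\lambda_{p(r)}}(\tau+\gamma_r\cdot\xi)-\tau\Big)^2 .$$

The terms being squared vanish at the origin and have differentials $\tau\lambda_{p(r)}+\gamma_r\cdot\xi$. Both signs of $\tau$ occur, every gate occurs, and the $\gamma_r$ span $\mathbb R^\kappa$. So $\Gamma$ has a positive definite Hessian at $0$.

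Make the following choices, in order.

- A closed ball $\mathcal B_0$ about $0$, on which this Hessian stays positive definite and all $|e^{\lambda_{p(r)}}(\tau+\gamma_r\cdot\xi)|\le2\tau_0$.
- An integer $T$ with $T\Gamma\ge B+2$ on $\partial\mathcal B_0$.
- A closed ball $\mathcal B_1$ about $0$ with $\chi^\top\Sigma\chi\ge B+2$ for $\chi\in\partial\mathcal B_1$.
- A large constant $C_1$, and then a small constant $\eta>0$.

Put $\mathcal D=\mathcal B_0\times\mathcal B_1$ and $\delta=\eta/N$. Let $U$ be the ball of radius $\eta^2$ about $\omega_0$. In this subsection the constants $C$ do not depend on $\eta$. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $\omega\in U$, by taking $\eta$ small and then $N$ large.

For $\omega\in U$, let $\mathcal A_\omega$ be the set of $x\in\Omega$ at which some gate or trunk preactivation has absolute value at most $C_1\delta$. For each $r$ and each $\tau=\pm\tau_0$, define a *window* in $\mathcal A_\omega\times\mathbb R$ by

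$$|x-\bar x_r|\le\eta,\qquad\Big|\frac{z_{p(r)}(x;\omega)}{\delta}-\tau\Big|\le\eta,\qquad\Big|y-F_r-\frac{J_r}2-\operatorname{sgn}(J_r)\,\tau\Big|\le\eta .\tag{7}$$

For small $\eta$ the windows are disjoint. Consider two events.

- $\mathcal E_\omega$: each window contains exactly $T$ samples, called anchors, and no other input lies in $\mathcal A_\omega$.
- $\mathcal G_\omega$: the sample means of $\phi_\omega\phi_\omega^\top$, $y\phi_\omega$ and $y^2$ are within $N^{-1/4}$ of their expectations.

Call $\omega$ *good* if both events occur.

**Lemma 5.** *For small $\eta$ and large $N$, every good $\omega$ yields a valley of depth $B/N$ with a bottom $W_\omega$ that is unique up to rescaling. The risk is smooth near $W_\omega$, with positive definite Hessian transversally to the rescalings. Moreover, $|f_{W_\omega}|\le M_0$ on $\Omega$, where $M_0$ does not depend on $B$.*

*Proof.* Let $\hat q$ be the least squares fit of the non-anchor samples by the features $\phi_\omega$. The expectations in $\mathcal G_\omega$ are continuous at $\omega_0$, because the gates have null zero sets. Hence $\hat q=q^0+o(1)$.

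To $(\xi,\lambda,\chi)\in\mathcal D$ associate a normalized network as follows. Take

$$(\theta,u_1,\dots,u_m)=\omega+\delta\xi,\qquad(b,q_1,\dots,q_m)=\hat q+\chi/\sqrt N .$$

Give the $p$th pair of last hidden neurons the incoming vectors

$$e^{\lambda_p}u_p/\delta\pm q_p/2$$

and the output weights $\pm1$. The sum and difference of these vectors recover $\lambda_p$, $u_p$ and $q_p$. Thus $(\xi,\lambda,\chi)$ is a full system of local coordinates on the normalized networks.

By (1), each of these networks satisfies $|f|\le|b|+\sum_p|q_p\cdot h_\theta|$. This gives a bound $M_0$ depending only on $q^0$ and the architecture.

*The non-anchor samples.* Passing from $\omega$ to $\omega+\delta\xi$ changes each gate and trunk preactivation by $O(\delta)$, with a constant independent of $C_1$. If $C_1$ is large, then throughout $\mathcal D$ the inputs outside $\mathcal A_\omega$ keep their signs and stay strictly off all ramps. By (1), their residuals are

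$$(\hat q+\chi/\sqrt N)\cdot\phi_{\omega+\delta\xi}(x_i)-y_i=e_i+\frac{\chi\cdot\phi_\omega(x_i)}{\sqrt N}+\varrho_i(\xi,\chi).$$

Here $e_i$ is the least squares residual and $\|\varrho_i\|_{C^2(\mathcal D)}\le C\delta$. The normal equations give $\sum e_i\phi_\omega(x_i)=0$. Also, $\sum|e_i|\le(N\sum y_i^2)^{1/2}\le CN$.

After squaring and summing, the terms containing $\varrho_i$ therefore have $C^2$ norm at most $CN\delta=C\eta$. The total loss of these samples is

$$\sum e_i^2+\chi^\top\Sigma\chi+o(1)\qquad\text{in }C^2(\mathcal D).$$

*The anchors.* At an anchor of the window $(r,\tau)$, the trunk preactivations and the other gates are bounded away from zero. With $p=p(r)$, Taylor's formula gives

$$z_p(x_i;\omega+\delta\xi)/\delta=\tau+\gamma_r\cdot\xi+o(1)\qquad\text{in }C^2(\mathcal D).$$

Since $2\tau_0\le|J_r|/4$, the anchor stays strictly inside the ramp of pair $p$. By (1), its prediction is

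$$F_r+\frac{J_r}2+\operatorname{sgn}(J_r)\,e^{\lambda_p}(\tau+\gamma_r\cdot\xi)+o(1)\qquad\text{in }C^2(\mathcal D).\tag{8}$$

Combining (7) and (8) with the estimate for the other samples, $R$ is smooth on $\mathcal D$ and

$$NR=\text{const}+T\,\Gamma(\xi,\lambda)+\chi^\top\Sigma\chi+o(1)\qquad\text{in }C^2(\mathcal D).$$

Hence $NR$ has a positive definite Hessian on $\mathcal D$ and a unique minimizer $W_\omega$, which is interior. On $\partial\mathcal D$ it exceeds its minimum by more than $B$.

*Paths in the full parameter space.* Let $\mathcal O$ be the set of all rescalings of networks in $\mathcal D$. For fixed large $N$, all weights and hidden biases of the networks in $\mathcal D$ are bounded away from zero, by Lemma 4.

On a bounded subset of $\mathcal O$, the biases therefore bound the scale factors from above. The weights bound them from below, working backward from the output. So $\mathcal O$ is closed.

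The rescalings of the interior of $\mathcal D$ form an open set. Any path from $W_\omega$ that leaves $\mathcal O$ must consequently meet a rescaling of $\partial\mathcal D$. The path component of $\{NR<NR(W_\omega)+B\}$ containing $W_\omega$ thus lies in $\mathcal O$, and it is the required valley. ∎

#### 6.2.4 Show that anchors are frequent

From now on $\eta$ is fixed and sufficiently small, and constants may depend on it.

**Lemma 6.** *With probability tending to one, the good configurations have Lebesgue measure at least $c$.*

*Proof.* By the first part of Lemma 4, the coefficient vector of each affine function $z^s_\nu$ stays away from zero on $U$. Hence $\mu(\mathcal A_\omega)\le C/N$.

Near $\bar x_r$, the gate $z_{p(r)}$ is affine with nonzero gradient, and its zero set passes within $O(\eta^2)$ of $\bar x_r$. By Assumption 1, each window has a probability $\pi_{r,\tau}$ between $c/N$ and $C/N$. The multinomial formula gives

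$$\mathbb P(\mathcal E_\omega)=\big(1+O(1/N)\big)\,e^{-N\mu(\mathcal A_\omega)}\prod_{r,\tau}\frac{(N\pi_{r,\tau})^T}{T!}\ \ge\ c .$$

For two configurations, put $\vartheta=N\mu(\mathcal A_\omega\cap\mathcal A_{\omega'})\le C$. The probability that some input lies in the intersection is at most $\vartheta$. If none does, the two sets of anchors lie in disjoint regions, and the multinomial formula applies again. Therefore

$$\mathbb P(\mathcal E_\omega\cap\mathcal E_{\omega'})\le\vartheta+\big(1+O(1/N)\big)\,e^{\vartheta}\,\mathbb P(\mathcal E_\omega)\,\mathbb P(\mathcal E_{\omega'}).$$

The covariance of the two indicators is thus at most $C(\vartheta+1/N)$.

Now fix $x$. Since $|h^{l-1}(x)|\ge1$, the condition $|w_\nu\cdot h^{l-1}(x)|\le C_1\delta$ confines $w_\nu$ to a band of measure $O(1/N)$ in its sphere. By Fubini's theorem,

$$\iint_{U\times U}\mu(\mathcal A_\omega\cap\mathcal A_{\omega'})\,d\omega\,d\omega'=\int\big(\operatorname{vol}\{\omega\in U:x\in\mathcal A_\omega\}\big)^2\,d\mu(x)\le\frac C{N^2}.$$

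So the measure of the set of $\omega$ for which $\mathcal E_\omega$ occurs has mean at least $c$ and variance $O(1/N)$.

Finally, Chebyshev's inequality shows that $\mathcal G_\omega$ fails with probability $O(N^{-1/2})$, uniformly in $\omega$. The measure of the set on which it fails therefore tends to zero in probability. ∎

#### 6.2.5 Show that the valleys are distinct and spurious

Suppose that $\omega$ and $\omega'$ are good, and that $W_\omega$ and $W_{\omega'}$ make the same predictions on the training set. Take an anchor $x_i$ of $\omega$ near $\bar x_r$. By (8), its prediction is within $|J_r|/4+o(1)$ of $F_r+J_r/2$.

A non-anchor of $\omega'$ within distance $\eta$ of $\bar x_r$ has prediction $F_r+o(1)$ or $F_r+J_r+o(1)$. So $x_i$ is also an anchor of $\omega'$, and

$$\big|(\gamma_r+o(1))\cdot(\omega-\omega')\big|=\big|z_{p(r)}(x_i;\omega)-z_{p(r)}(x_i;\omega')\big|\le C/N .$$

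This holds for every $r$, and the $\gamma_r$ span $\mathbb R^\kappa$. Hence $|\omega-\omega'|\le C/N$. Each prediction vector therefore comes from a set of good configurations of measure at most $CN^{-\kappa}$. By Lemma 6, at least $cN^\kappa$ different prediction vectors occur.

It remains to compare their risks. Fix the inputs, and regard the label vector $\mathbf y\in\mathbb R^N$ as a variable. By the implicit function theorem, the smooth nondegenerate local minima among normalized networks lie on countably many smooth local branches $\mathbf y\mapsto W(\mathbf y)$. Along a branch with prediction vector $\mathbf f$, the total loss has gradient $2(\mathbf y-\mathbf f)$.

For two branches, the set where the losses agree but the predictions differ is a smooth hypersurface, and hence null. Given the inputs, $\mathbf y$ has a density. Almost surely, then, different prediction vectors among the $W_\omega$ have different risks.

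This gives $cN^\kappa$ distinct valleys with pairwise different minimum risks. At most one of them contains a global minimum. Together with Lemma 5, this proves Theorem 2. ∎

## 7 Conclusion

The number of spurious valleys of a deep ReLU network, with a fixed barrier in the total loss and a bounded predictor, has been determined up to logarithmic factors on generic noisy data. The last hidden layer enters the exponent with half of its weights, because its steep neurons must cancel one another. Every earlier layer enters with all of its weights, because a few samples on steep pieces can hold it in place against the pull of the remaining data.

The results concern a fixed architecture with $N\to\infty$. They do not settle the exponent for architectures outside Assumption 2, for exceptional targets such as constants, or for unbounded predictors. The valleys constructed have normalized weights of order $N$ in the last hidden layer, and how often training from a standard initialization reaches them remains open.

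## References

[1] B. Liu. Spurious local minima are common for deep neural networks with piecewise linear activations. arXiv:2102.13233, 2021.

[2] C. Yun, S. Sra, A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.

[3] F. He, B. Wang, D. Tao. Piecewise linear activations substantially shape the loss surfaces of neural networks. *ICLR*, 2020.

[4] C. Christof, J. Kowalczyk. On the omnipresence of spurious local minima in certain neural network training problems. arXiv:2202.12262, 2022.

[5] A. Jentzen, A. Riekert. Non-convergence to global minimizers for Adam and stochastic gradient descent optimization and constructions of local minimizers in the training of artificial neural networks. arXiv:2402.05155, 2024.

[6] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

[7] J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

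[8] L. Venturi, A. S. Bandeira, J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384, 2018.

[9] Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

[10] A. Sharifnassab, S. Salehkaleybar, S. J. Golestani. Bounds on over-parameterization for guaranteed existence of descent paths in shallow ReLU networks. *ICLR*, 2020.

[11] P. Auer, M. Herbster, M. K. Warmuth. Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* 8, 1996.

[12] A. Choromanska, M. Henaff, M. Mathieu, G. Ben Arous, Y. LeCun. The loss surfaces of multilayer networks. *AISTATS*, 2015.

[13] S. Becker, Y. Zhang, A. A. Lee. Geometry of energy landscapes and the optimizability of deep neural networks. arXiv:1808.00408, 2018.

[14] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46, 2018.

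[15] A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

[16] P. Wang, M. Díaz, L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

[17] L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljević. Coarse nodal count and topological persistence. arXiv:2206.06347, 2022.

[18] H. Davenport. On a principle of Lipschitz. *Journal of the London Mathematical Society* 26, 1951.

[19] S. Dereich, S. Kassing. On the existence of optimal shallow feedforward networks with ReLU activation. *Journal of Machine Learning* 3, 2024.

[20] K. S. Chan. Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. *Annals of Statistics* 21, 1993.

[21] D. Rolnick, K. P. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

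[22] M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

[23] N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. *EUROCRYPT*, 2025.

[24] J. E. Grigsby, K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. *SIAM Journal on Applied Algebra and Geometry* 6, 2022.

[25] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

[26] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[27] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 2005.
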